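# RAIL: Assumption-Free Human Preference Calibration at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

LLM judges are meant to save human labels. The DIAL framework measures the saving by comparing two excess log losses: $(N-1)/(2n)$ for fitting $N$ item scores to $n$ human comparisons, and $\Delta+d/(2n)$ for calibrating a $d$-dimensional LLM score space with approximation error $\Delta$. These formulas are limits for fixed $N$, a connected comparison graph, and humans who follow a nondegenerate Bradley–Terry–Luce (BTL) model. We determine the tradeoff at finite sample sizes without these assumptions.

We introduce RAIL, a predictor whose excess risk over the best BTL model is $O(N/n)$ for every distribution of comparisons. It has no logarithmic factor and no dependence on the score range, and it is minimax up to a universal constant for each comparison design separately. The upper bound extends to order effects, ties, and LLM verdicts in both display orders. Calibrating the LLM consensus costs $O(1/n)$, whereas a single disagreement direction raises the worst-case cost to order $\log\min(n,N)/n$. RAIL attains these rates simultaneously. In contrast, every method that outputs a score vector can incur excess risk of order $\sqrt{N/n}$.

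## 1 Introduction

LLM judges are cheap, but their verdicts depend on display order and can differ from those of people. Cai et al. (2026) address both problems with DIAL, which learns a position-debiased score space from several judges and calibrates it with human comparisons. Their risk theorem says when this helps: the approximation error of the space must be smaller than the estimation error it saves.

That theorem does not cover the situations in which a judge is most useful. With few labels, the comparison graph may be disconnected and the human BTL fit may not exist (Ford, 1957). Some contests are nearly one-sided, and pooled annotators need not follow any score model. Moreover, the guarantee for DIAL's tuning rule compares it with leave-one-out validation and does not bound the risk of the selected fit. What, then, does a human preference model cost in labels when only independent sampling is assumed, and how much can a judge save?

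We answer with **RAIL** (**R**ecursively **A**nchored **I**mproper **L**ikelihood). RAIL repeatedly takes the geometric mean of its current predictor and the maximized likelihood of a fresh block of data. Each step halves the current excess risk and adds a normalization cost. For comparison models we prove that this cost is proportional to the number of items, whatever the current predictor and the block size.

**Contributions.** (i) We find the minimax excess risk of BTL prediction for every design, up to a universal constant. It depends only on how often each item appears, and its order is unaffected by misspecification or unbounded scores (Theorem 2). The upper bound holds for all log-linear models with small integer features (Theorem 1). (ii) We prove the calibration tradeoff for one adaptive predictor at every sample size (Theorem 3), and show that disagreement directions carry an unavoidable logarithmic cost (Theorem 4). No score estimator, including DIAL, has the same guarantee (Proposition 5). (iii) We give a general way to avoid the logarithm in online-to-batch conversion under log loss (Theorem 6).

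## 2 Related Work

**Human Calibration of LLM Judges.** DIAL builds on the order-effect model of Davidson and Beaver (1977) and the consensus–disagreement decomposition of Yu et al. (2026). We adopt its loss, its calibration spaces, and its approximation error. Prediction-powered methods (Boyeau et al., 2025; Sargent et al., 2026) use judges to sharpen inference on prespecified quantities, which is a different objective.

**Paired Comparisons on General Graphs.** Shah et al. (2016) obtain the rate $N/n$ in the Laplacian seminorm for a correctly specified model, with constants that deteriorate exponentially in the score range. Han et al. (2026) and Yang and Ma (2026) give entrywise guarantees on general graphs. These results concern score recovery under a true BTL model.

**Logistic Prediction under Misspecification.** Predictors outside a logistic model can outperform every estimator inside it (Hazan et al., 2014; Foster et al., 2018). Two earlier bounds are closest to ours. For BTL, the result of Mourtada and Gaïffas (2022) gives $O\{(N+\|s\|_2^2)/n\}$ against a score vector $s$, and that of Qian et al. (2024) gives $O(N\log n/n)$ against all score vectors. We remove the norm and the logarithm together. Theorem 4 shows that this is impossible for general logistic models, even in dimension two. Chardon et al. (2026) study the logistic likelihood-ratio statistic in finite samples. Our complexity measure is an exponential moment of a related statistic, whose reference distribution may lie outside the model.

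**Sources of the Method.** RAIL combines normalized maximum likelihood (Shtarkov, 1987), its weighted versions (Grünwald and Mehta, 2019), and the transductive online-to-batch conversion used by Qian et al. (2024). Localization has removed logarithms in PAC-Bayesian bounds (Catoni, 2007; Mourtada et al., 2023), and moving partway from a current predictor toward a model recalls the star estimator of Audibert (2007). Our bound on point masses uses the Fourier method of Esseen and Halász (see Halász, 1977). The new ingredients are the recursion and the complexity bounds that hold for every anchor.

## 3 Human comparisons without a preference model

### 3.1 Records, predictors, and risk

A record $(X,Y)$ consists of a context and a human label from a finite set $\mathcal Y$. The context contains two distinct items $I,J\in[N]$ in display order, and may also contain the prompt and LLM verdicts. We observe $n$ independent records from an arbitrary law $P$. Anything fitted to separate LLM data is treated as fixed.

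A predictor $f(y\mid x)$ is a conditional distribution, and a model $\mathcal P$ is a set of strictly positive predictors. Write
$$
R(f):=\mathbb E\{-\log f(Y\mid X)\},\qquad R^*(\mathcal P):=\inf_{f\in\mathcal P}R(f).
$$

For binary labels, $Y=1$ means that $I$ wins. The BTL model $\mathcal P_{\rm H}$ consists of $f_s(1\mid x)=\sigma(s_I-s_J)$ with $s\in\mathbb R^N$, where $\sigma$ is the logistic function. For a calibration basis $M\in\mathbb R^{N\times d}$, the submodel $\mathcal P_M$ requires $s\in\operatorname{col}(M)$. Its approximation error is
$$
\Delta_M:=R^*(\mathcal P_M)-R^*(\mathcal P_{\rm H}).
$$
DIAL takes $M$ to be the position-debiased consensus $\mu$, or $\mu$ together with $d-1$ disagreement directions.

The *design* $\rho$ is the law of $(I,J)$. Let $\nu_i$ be the probability that item $i$ appears in a record, and define the effective number of items
$$
N_n:=\sum_{i=1}^N\min(1,n\nu_i),\qquad 1\le N_n\le N.
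$$

### 3.2 Order effects, ties, and LLM verdicts

The following condition restricts the model with which we compete. It does not restrict the data.

**Condition 1 (Integer features).** The model consists of
$$
f_\theta(y\mid x)\propto w(x,y)\exp\{\theta^\top\phi(x,y)\},\qquad\theta\in\mathbb R^D,
$$
where $w>0$ is arbitrary and $\phi(x,y)\in\mathbb Z^D$. There are positive integers $k_1,\dots,k_D$ such that
$$
\sum_{j=1}^D\frac{|\phi_j(x,y)-\phi_j(x,y')|}{k_j}\le1\qquad\text{for all }x,y,y'.
$$

Coordinate $j$ is *active* at $x$ if $\phi_j(x,\cdot)$ is not constant. BTL satisfies Condition 1 with $\phi=y(e_I-e_J)$ and $k_j=2$. The weight $w$ can carry any fixed LLM forecast as an offset.

A richer example keeps the ties that DIAL discards, in the manner of Davidson (1970). Let $V\in\{-1,0,1\}^{2K}$ list the verdicts of $K\ge1$ judges on the record in both display orders. The model $\mathcal P_+$ gives the labels *first*, *second*, *tie*, and *both bad* the log-weights
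$$
s_I+b+\beta^\top V,\qquad s_J,\qquad \tfrac12(s_I+s_J)+\tau_1,\qquad \tfrac12(s_I+s_J)+\tau_2.
$$
Here $b$ is a human order effect, and $\beta$ ranges over all linear ways to combine the position-biased verdicts. With $s/2$ as the item parameter, Condition 1 holds with $k_j=4K$ for the coordinates of $\beta$ and $k_j=12$ for the others.

## 4 Finite-sample value of LLM calibration

Throughout, $c$ and $C$ are positive universal constants. RAIL takes a list of models as input and is defined in Section 5. It needs no knowledge of $P$.

### 4.1 The human-only endpoint

**Theorem 1 (Models with integer features).** *Let $\mathcal P$ satisfy Condition 1, and let $\nu_j$ be the probability that coordinate $j$ is active. For every $P$ and $n\ge1$, RAIL applied to $\mathcal P$ satisfies*
$$
\mathbb ER(\widehat f)-R^*(\mathcal P)\le\frac Cn\Big\{1+\sum_{j=1}^D\min(1,n\nu_j)\log(ek_j)\Big\}.
$$
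*For $\mathcal P_+$, the right side is at most $C\{N_n+K\log(eK)\}/n$.*

For BTL the bound is optimal design by design.

**Theorem 2 (Minimax risk for every design).** *For every $N\ge2$, $n\ge1$, and design $\rho$,*
$$
\frac{N_n}{200\,n}\ \le\ \inf_{\widehat f}\ \sup_{P\text{ with design }\rho}\big\{\mathbb ER(\widehat f)-R^*(\mathcal P_{\rm H})\big\}\ \le\ C\,\frac{N_n}{n}.
$$
*RAIL attains the upper bound without knowing $\rho$. The lower bound holds even if $\rho$ is known and $P$ is a BTL law with $\|s\|_\infty\le1$.*

Thus cyclic preferences, extreme scores, and disconnected graphs together cost at most a constant factor over a correct model with bounded scores.

### 4.2 Adaptive calibration

**Theorem 3 (Assumption-free calibration tradeoff).** *Fix $\mu\in\mathbb R^N$ and $M\in\mathbb R^{N\times d}$. For every $P$ and $n\ge1$, RAIL applied to $\{\mathcal P_{\rm H},\mathcal P_\mu,\mathcal P_M\}$ with equal weights satisfies*
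$$
\mathbb ER(\widehat f)-R^*(\mathcal P_{\rm H})\le\min\left\{\frac{CN_n}{n},\ \ \Delta_\mu+\frac Cn,\ \ \Delta_M+\frac{Cd}{n}\log\Big(e+\frac{\min(n,N^2)}d\Big)\right\}.
$$

The approximation errors have coefficient one. Excess risk $\varepsilon$ therefore takes $O(1/\varepsilon)$ human labels when $\Delta_\mu\le\varepsilon/2$, and $O(N/\varepsilon)$ labels however poor the judges are. Only the third term has a logarithm, and it cannot be removed.

**Theorem 4 (Cost of disagreement directions).** *Let $2\le d\le\min(n,N-2)$. There are a centered basis $M$ of rank $d$ and a design such that every predictor, even one that knows both, satisfies*
$$
\mathbb ER(\widehat f)-R^*(\mathcal P_M)\ge c\,\frac dn\log\frac{e\min(n,N)}d
$$
*for some BTL law with scores in $\operatorname{col}(M)$.*

When also $d\le\sqrt N$, we have $N^2/d\le(N/d)^3$, so the two theorems match. The table compares the resulting estimation errors with the limits of Cai et al. (2026).

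| Score space | Fixed-model limit | Worst case at sample size $n$, up to constants |
|---|---|---|
| Consensus | $1/(2n)$ | $1/n$ |
| Dimension $2\le d\le\min(n,\sqrt N)$ | $d/(2n)$ | $(d/n)\log\{e\min(n,N)/d\}$ |
| Unrestricted | $(N-1)/(2n)$ | $N_n/n$, for each design |

Counting parameters gives the right order at both endpoints, but it can understate the cost between them.

### 4.3 Why a score vector is not enough

RAIL returns probabilities that need not come from any score vector. This freedom is necessary.

**Proposition 5 (Score estimators have a slow rate).** *Suppose $16+4\log n\le N\le n$. For every estimator $\widehat s\in\mathbb R^N$, there is a law $P$ with*
$$
\mathbb ER(f_{\widehat s})-R^*(\mathcal P_{\rm H})\ge\frac1{160}\sqrt{\frac Nn}.
$$

This is a paired-comparison counterpart of the lower bound of Hazan et al. (2014). It applies to DIAL with any fixed LLM data and any tuning rule.

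## 5 RAIL: Recursive anchoring

### 5.1 The predictor

Let $\mathcal P_1,\mathcal P_2,\dots$ be models with positive weights $\pi_\ell$ summing to one. Given a strictly positive predictor $g$, called the *anchor*, and contexts $x_1,\dots,x_m$, define a distribution on label sequences by
$$
q(y_{1:m}\mid x_{1:m}):=\sum_\ell\frac{\pi_\ell}{Z_\ell}\Big\{\prod_{t=1}^mg(y_t\mid x_t)\cdot\sup_{f\in\mathcal P_\ell}\prod_{t=1}^mf(y_t\mid x_t)\Big\}^{1/2}.\tag{1}
$$
Here $Z_\ell$ is the sum of the square root over $y_{1:m}\in\mathcal Y^m$.

An *update of size $m$* uses $m-1$ fresh records and produces a new predictor $g^+$. For a test context $x$ and each $t\le m$, form the context sequence
$$
(X_1,\dots,X_{t-1},x,X_t,\dots,X_{m-1}).
$$
Under (1), take the conditional law of the $t$th label given that the earlier labels are $Y_1,\dots,Y_{t-1}$. The average of these $m$ laws is $g^+(\cdot\mid x)$.

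Let $m_r:=\lceil(n/3)(2/3)^r\rceil$, and choose $r_*\ge1$ with $2^{-r_*}\log|\mathcal Y|\le1/n$. RAIL starts from the uniform predictor and makes updates of sizes $m_{r_*-1},\dots,m_1,m_0$, using each output as the next anchor. It needs $\sum_r(m_r-1)\le n$ records.

### 5.2 Risk and anchored complexity

Define the *anchored complexity* of a model by
$$
\Gamma(\mathcal P;x_{1:m}):=\sup_{g_1,\dots,g_m}\log\sum_{y_{1:m}}\Big\{\prod_tg_t(y_t)\cdot\sup_{f\in\mathcal P}\prod_tf(y_t\mid x_t)\Big\}^{1/2},\tag{2}
$$
where the $g_t$ range over strictly positive distributions on $\mathcal Y$. Put $\Gamma_n(\mathcal P):=\max_{m\le n}\mathbb E\,\Gamma(\mathcal P;X_{1:m})$. We assume that these suprema are measurable, which holds by continuity for all models above.

**Theorem 6 (Oracle inequality).** *For every $P$ and $n\ge1$,*
$$
\mathbb ER(\widehat f)\le\inf_\ell\Big[R^*(\mathcal P_\ell)+\frac{12\{\Gamma_n(\mathcal P_\ell)+\log(1/\pi_\ell)\}+1}{n}\Big].
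$$

In particular, choosing among $L$ judges, panels, or ranks adds only $O(\log L/n)$.

For BTL, the log-normalizer of ordinary normalized maximum likelihood grows like $N\log m$. The anchor stops this growth.

**Proposition 7 (Integer features).** *Under Condition 1,*
$$
\Gamma(\mathcal P;x_{1:m})\le C\sum_j\log(ek_j),
$$
*where the sum is over the coordinates active at some $x_t$.*

**Proposition 8 (Few feature directions).** *Suppose $f_\theta(1\mid x_t)=\sigma(a_t^\top\theta)$ with $\theta\in\mathbb R^d$, and the vectors $a_t$ lie on at most $G$ lines through the origin. Then*
$$
\Gamma(\mathcal P;x_{1:m})\le Cd\log(e+G/d).
$$

Proposition 7 rests on a cancellation. The sufficient statistic lies in $\mathbb Z^D$. If $\Sigma$ is its covariance under the anchor, then roughly $\det(I+\Sigma)^{1/2}$ lattice points matter. No model distribution near the anchor gives one of them mass much above $\det(I+\Sigma)^{-1/2}$. Both statements hold up to factors exponential in $D$, even when no normal approximation is valid. The determinants cancel, and with them all dependence on the graph, the scores, and the block size.

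## 6 Discussion

The tradeoff behind DIAL survives, up to constants, with few labels and arbitrary human preferences. Two changes are needed: the output must be a table of probabilities, and disagreement directions must be charged a logarithm.

These results concern expected risk, and the constants are not optimized. Direct evaluation of (1) takes exponential time, and we do not know a polynomial-time predictor with the same guarantee. The bounds for general calibration spaces also leave a logarithmic gap when $d=N^{1-o(1)}$ and $d=o(N)$.

# Appendix

**Organization.** Appendix A proves the oracle inequality. Appendix B bounds the anchored complexity and deduces the risk upper bounds. Appendix C proves the lower bounds.

**Notation.** For distributions on a finite set, $h^2(p,g):=\frac12\sum_y(\sqrt{p(y)}-\sqrt{g(y)})^2$. We use the standard inequalities $\operatorname{KL}\ge2h^2$ and $\operatorname{TV}\le\sqrt2\,h$, Pinsker's inequality, and subadditivity of $h^2$ over products.

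## A Proof of Theorem 6

Fix $\ell$ with $R^*:=R^*(\mathcal P_\ell)<\infty$, and put $\gamma:=\Gamma_n(\mathcal P_\ell)+\log(1/\pi_\ell)$. Consider an update of size $m\le n$, conditionally on its anchor $g$.

Inserting an independent test record at any position of the fresh block gives $m$ independent records with law $P$. Jensen's inequality and the chain rule therefore yield
$$
\mathbb ER(g^+)\le\frac1m\sum_{t=1}^m\mathbb E\{-\log q(Y_t\mid Y_{1:t-1},X_{1:m})\}=\frac1m\mathbb E\{-\log q(Y_{1:m}\mid X_{1:m})\}.
$$
For any $f\in\mathcal P_\ell$, keeping only term $\ell$ in (1) gives
$$
-\log q(Y_{1:m}\mid X_{1:m})\le-\frac12\sum_t\log g(Y_t\mid X_t)-\frac12\sum_t\log f(Y_t\mid X_t)+\Gamma(\mathcal P_\ell;X_{1:m})+\log\frac1{\pi_\ell}.
$$
Taking expectations and then the infimum over $f$,
$$
\mathbb ER(g^+)-R^*\le\tfrac12\{R(g)-R^*\}+\gamma/m.
$$
The uniform predictor has excess risk at most $\log|\mathcal Y|$. Iterating,
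$$
\mathbb ER(\widehat f)-R^*\le2^{-r_*}\log|\mathcal Y|+\sum_{r<r_*}\frac{2^{-r}\gamma}{m_r}\le\frac1n+\frac{3\gamma}n\sum_{r\ge0}\Big(\frac34\Big)^r=\frac{1+12\gamma}n.\qquad\blacksquare
$$

## B Bounds on the Anchored Complexity

### B.1 Reduction to a penalized likelihood sum

Fix contexts and anchors $g_1,\dots,g_m$, and write $\phi_t:=\phi(x_t,\cdot)$. For any log-linear model, with integer or real features,
$$
\sqrt{g_t(y)f_{2\theta}(y\mid x_t)}=Z_t(\theta)\,p_{t,\theta}(y),\qquad p_{t,\theta}(y)\propto\sqrt{g_t(y)w(x_t,y)}\,e^{\theta^\top\phi_t(y)}.
$$
The distributions $p_{t,\theta}$ form a log-linear family with the same features. Moreover,
$$
-2\log Z_t(\theta)=\operatorname{KL}(p_{t,\theta}\|g_t)+\operatorname{KL}\{p_{t,\theta}\|f_{2\theta}(\cdot\mid x_t)\}\ge2h^2(p_{t,\theta},g_t).
$$
Let $p_\theta:=\bigotimes_tp_{t,\theta}$ and $H(\theta):=\sum_th^2(p_{t,\theta},g_t)$. The sum in (2) is then at most
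$$
S:=\sum_{y\in\mathcal Y^m}\sup_\theta\,p_\theta(y)\,e^{-H(\theta)}.\tag{3}
$$

### B.2 Proof of Proposition 7

Coordinates that are never active do not affect the likelihood. Delete them, and let $D$ count the rest. If $D=0$, then $S\le1$, so assume $D\ge1$. Put
$$
\kappa:=\prod_jk_j,\qquad\Lambda:=\operatorname{diag}(k_j^2),\qquad T:=\sum_t\phi_t(y_t)\in\mathbb Z^D.
$$
Let $\Sigma_\theta$ be the covariance of $T$ under $p_\theta$. Let $\bar T$ and $\Sigma$ be its mean and covariance under $\bigotimes_tg_t$. The conditional law of $y$ given $T$ under $p_\theta$ does not depend on $\theta$, so
$$
S=\sum_{z\in\mathbb Z^D}\sup_\theta\,p_\theta(T=z)\,e^{-H(\theta)}.\tag{4}
$$
It suffices to show that $S\le C^D\kappa^2$.

**Part 1: Point masses.** We claim that, for all $\theta$ and $z$,
$$
p_\theta(T=z)\le(2\pi e)^{D/2}\,\kappa\,\det(\Lambda+\Sigma_\theta)^{-1/2}.\tag{5}
$$
Let $\xi_t$ be the difference of two independent copies of $\phi_t$ under $p_{t,\theta}$, and set $\psi(\omega):=\sum_t\mathbb E\sin^2(\omega^\top\xi_t/2)$. Since
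$$
|\mathbb Ee^{\mathrm i\omega^\top\phi_t}|^2=1-2\,\mathbb E\sin^2(\omega^\top\xi_t/2),
$$
Fourier inversion gives
$$
p_\theta(T=z)\le(2\pi)^{-D}\int_{[-\pi,\pi]^D}e^{-\psi(\omega)}\,d\omega.
$$

Divide the domain into $2^D\kappa$ boxes with side lengths $\pi/k_j$. In one closed box, let $\omega_0$ minimize $\psi$, and write $u=\omega-\omega_0$. The inequality $|\sin(a-a')|\le|\sin a|+|\sin a'|$ gives
$$
\psi(u)\le2\psi(\omega)+2\psi(\omega_0)\le4\psi(\omega).
$$
Condition 1 gives $|u^\top\xi_t|\le\pi$, so
$$
\psi(u)\ge\pi^{-2}\sum_t\mathbb E(u^\top\xi_t)^2=2\pi^{-2}u^\top\Sigma_\theta u.
$$
Because $u^\top\Lambda u\le\pi^2D$, it follows that
$$
\psi(\omega)\ge\frac{u^\top(\Lambda+\Sigma_\theta)u}{2\pi^2}-\frac D2.
$$
The integral over the box is thus at most $(2\pi^3e)^{D/2}\det(\Lambda+\Sigma_\theta)^{-1/2}$. Summing over boxes proves (5).

**Part 2: Exponential moments.** Let $\mathcal B:=\{\lambda:|\lambda_j|\le1/(16k_j)\text{ for all }j\}$. We claim that, for $\lambda\in\mathcal B$,
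$$
\log\mathbb E_\theta e^{\lambda^\top(T-\bar T)}\le10\lambda^\top\Sigma\lambda+H(\theta)/2.\tag{6}
$$
Fix $t$, and abbreviate $p=p_{t,\theta}$, $g=g_t$, and $h=h(p,g)$. The function $U:=\lambda^\top(\phi_t-\mathbb E_g\phi_t)$ has oscillation at most $\delta:=1/16$, and hence $|U|\le\delta$. Put $v:=\mathbb E_gU^2$. From
$$
p-g=2\sqrt g(\sqrt p-\sqrt g)+(\sqrt p-\sqrt g)^2
$$
and Cauchy–Schwarz,
$$
\mathbb E_pU\le2\sqrt{2v}\,h+2\delta h^2\le8v+(1/4+2\delta)h^2.
$$
From $p\le2g+2(\sqrt p-\sqrt g)^2$, we get $\operatorname{Var}_pU\le2v+4\delta^2h^2$.

Tilting $p$ by $e^{aU}$ with $0\le a\le1$ changes each probability by a factor between $e^{-\delta}$ and $e^\delta\le2$. The tilted variance of $U$ is therefore at most $2\operatorname{Var}_pU$. Taylor's theorem gives
$$
\log\mathbb E_pe^U\le\mathbb E_pU+\operatorname{Var}_pU\le10v+h^2/2.
$$
Summing over $t$ proves (6).

**Part 3: Determinants.** We claim that, for $\lambda\in\mathcal B$,
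$$
\det(\Lambda+\Sigma)\le4^De^{H(\theta)}\det(\Lambda+\Sigma_{\theta+\lambda}).\tag{7}
$$
In the notation of Part 2, $p':=p_{t,\theta+\lambda}$ satisfies $p'\ge p/2$. Hence $g\le4p'+2(\sqrt p-\sqrt g)^2$. With $\tilde\phi:=\phi_t-\mathbb E_{p'}\phi_t$,
$$
\operatorname{Cov}_g\phi_t\preceq\mathbb E_g\tilde\phi\tilde\phi^\top\preceq4\operatorname{Cov}_{p'}\phi_t+E_t,\qquad E_t:=2\sum_y(\sqrt p-\sqrt g)^2\,\tilde\phi\tilde\phi^\top.
$$
Condition 1 implies $\tilde\phi^\top\Lambda^{-1}\tilde\phi\le1$, so $\operatorname{tr}(\Lambda^{-1}E_t)\le4h^2$.

Let $E:=\sum_tE_t$ and $A:=\Lambda+\Sigma_{\theta+\lambda}\succeq\Lambda$. Then $\Lambda+\Sigma\preceq4A+E$, and
$$
\det(4A+E)\le4^D\det(A)\exp\{\operatorname{tr}(A^{-1}E)/4\}\le4^D\det(A)\,e^{H(\theta)}.
$$
This proves (7).

**Part 4: Summation over the lattice.** Exponential tilting gives
$$
p_\theta(T=z)=p_{\theta+\lambda}(T=z)\,e^{-\lambda^\top(z-\bar T)}\,\mathbb E_\theta e^{\lambda^\top(T-\bar T)}.
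$$
Apply (5) at $\theta+\lambda$, followed by (6) and (7). The two factors $e^{H(\theta)/2}$ cancel the penalty in (4). With $B:=\Lambda+\Sigma$, optimizing over $\lambda$ yields
$$
\sup_\theta p_\theta(T=z)e^{-H(\theta)}\le C^D\kappa\,(\det B)^{-1/2}e^{-\Psi(z-\bar T)},\tag{8}
$$
where
$$
\Psi(u):=\max_{\lambda\in\mathcal B}\{\lambda^\top u-10\lambda^\top\Sigma\lambda\}=\min_{v\in\mathbb R^D}\Big\{\frac{\|v\|_2^2}{40}+\sum_j\frac{|(u-\Sigma^{1/2}v)_j|}{16k_j}\Big\}.
$$
The second expression follows from the minimax theorem and the identity $-10\lambda^\top\Sigma\lambda=\min_v\{\|v\|_2^2/40-\lambda^\top\Sigma^{1/2}v\}$.

The function $\Psi$ varies by at most $D$ on a unit cube, so
$$
\sum_ze^{-\Psi(z-\bar T)}\le e^D\int_{\mathbb R^D}e^{-\Psi(u)}\,du.
$$
Given $u$, take a minimizing $v$ and round $u-\Sigma^{1/2}v$ to a nearest point $\zeta\in\mathbb Z^D$. Since $B\succeq\Sigma$ and $B\succeq I$,
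$$
\|B^{-1/2}(u-\zeta)\|_2^2\le2\|v\|_2^2+D/2.
$$
Consequently,
$$
e^{-\Psi(u)}\le e^D\sum_{\zeta\in\mathbb Z^D}\exp\Big\{-\sum_j\frac{|\zeta_j|}{16k_j}-\frac{\|B^{-1/2}(u-\zeta)\|_2^2}{80}\Big\}.
$$
Integrating and using $\sum_{a\in\mathbb Z}e^{-|a|/(16k)}\le33k$ gives $\int e^{-\Psi}\le C^D\kappa(\det B)^{1/2}$. Together with (4) and (8), this proves $S\le C^D\kappa^2$. $\blacksquare$

### B.3 Proof of Proposition 8

By adding unused lines, assume $G\ge d$. Group the records by line, and let $v_l$ span line $l$. The law of group $l$ under $p_\theta$ is a one-parameter exponential family in $\eta_l:=v_l^\top\theta$. The penalty in (3) splits as $H(\theta)=\sum_lH_l(\eta_l)$. Set $\delta:=d/(4G)$.

**Part 1: A grid for each group.** Let $\mathsf d_l^2(\eta,\eta')$ be the sum of squared Hellinger distances over the records in group $l$. For Bernoulli laws with means $\sin^2\alpha$ and $\sin^2\alpha'$, where $\alpha,\alpha'\in[0,\pi/2]$, we have $h^2=1-\cos(\alpha-\alpha')$. Each angle is monotone in $\eta$, and $1-\cos$ is superadditive on $[0,\pi/2]$. Hence $\mathsf d_l^2$ is superadditive over consecutive intervals.

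Starting at zero and moving in both directions, place grid points $\tau_{lj}$ at successive $\mathsf d_l$-distances $\delta$ for as long as possible. Superadditivity makes the grid finite. It divides $\mathbb R$ into intervals of $\mathsf d_l$-diameter at most $\delta$, which we take to contain their finite left endpoints only.

Let $j_0$ minimize $H_l(\tau_{lj})$. By superadditivity and the triangle inequality,
$$
|j-j_0|\,\delta^2\le\mathsf d_l^2(\tau_{lj},\tau_{lj_0})\le4H_l(\tau_{lj}).
$$
Therefore
$$
\sum_je^{-H_l(\tau_{lj})/2}\le17/\delta^2.\tag{9}
$$

**Part 2: One cell.** Let $p_0,p_1$ be the laws of a group at two points of one interval. Their total variation distance $\epsilon$ is at most $\sqrt2\,\delta$. Every intermediate law is proportional to $p_0^{1-a}p_1^a$ for some $a\in[0,1]$, with normalizer at least $\sum\min(p_0,p_1)=1-\epsilon$. It is therefore bounded pointwise by $\max(p_0,p_1)/(1-\epsilon)$, whose total mass is
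$$
\frac{1+\epsilon}{1-\epsilon}\le e^{4\delta}.
$$
By monotone convergence, the pointwise supremum over the whole interval also has mass at most $e^{4\delta}$.

A *cell* is a nonempty set of $\theta$ specified by one interval for each $\eta_l$. Multiplying over groups gives
$$
S\le e^{4\delta G}\sum_{\text{cells }\mathcal C}\exp\Big\{-\inf_{\mathcal C}H\Big\}.\tag{10}
$$

**Part 3: Counting cells.** Assign to each cell the point $\theta_{\mathcal C}$ of least Euclidean norm in its closure. By the optimality conditions, this point is the least-norm solution of at most $d$ independent active equations
$$
v_l^\top\theta=\tau_{lj_l},\qquad l\in\mathcal L.
$$
It is thus determined by $\mathcal L$ and $(j_l)_{l\in\mathcal L}$. By the triangle inequality, every $\theta\in\mathcal C$ satisfies
$$
H(\theta)\ge\sum_{l\in\mathcal L}\{H_l(\tau_{lj_l})/2-\delta^2\}.
$$

A cell whose closure contains a given point is determined by the pattern $(\mathbf 1\{v_l^\top u\ge0\})_{l\le G}$, where $u$ leads from that point into the cell. Sauer's lemma bounds the number of such patterns by $(eG/d)^d$. There are also at most $(eG/d)^d$ choices of $\mathcal L$. Now (9) and (10) give
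$$
S\le e^d\,(eG/d)^{2d}\,(17e^{\delta^2}/\delta^2)^d\le(CG/d)^{4d}.\qquad\blacksquare
$$

### B.4 Proofs of the upper bounds in Theorems 1–3

Coordinate $j$ is active somewhere in a block of size $m\le n$ with probability at most $\min(1,n\nu_j)$. Proposition 7 and Theorem 6 therefore give Theorem 1. For BTL they give $\Gamma_n(\mathcal P_{\rm H})\le CN_n$, and the upper bound of Theorem 2 follows because $N_n\ge1$.

The features of $\mathcal P_M$ are $M^\top(e_I-e_J)$. In any block they lie on at most $\min(n,N^2)$ lines, and on one line when $d=1$. Proposition 8 gives
$$
\Gamma_n(\mathcal P_\mu)\le C,\qquad\Gamma_n(\mathcal P_M)\le Cd\log\{e+\min(n,N^2)/d\}.
$$
Theorem 6 with weights $1/3$ proves Theorem 3. $\blacksquare$

## C Lower Bounds

In these constructions, the context is the pair alone.

### C.1 Proof of the lower bound in Theorem 2

Let $s_i=\xi_i\delta_i$, where the $\xi_i$ are independent uniform signs and $\delta_i^2:=\min\{1,1/(n\nu_i)\}$. Fix a pair $(i,j)$ and reveal all signs except $\xi_i$.

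The two possible winning probabilities for this pair differ by at least $2\delta_i\sigma'(2)\ge\delta_i/5$. The two sample laws have Kullback–Leibler divergence at most $n\nu_i(2\delta_i)^2/8\le1/2$, and hence total variation distance at most $1/2$. Any estimate of the winning probability therefore has Bayes squared error at least
$$
\frac14\cdot\frac12\cdot\Big(\frac{\delta_i}5\Big)^2=\frac{\delta_i^2}{200}.
$$
By Pinsker's inequality, the Bayes excess log loss on this pair is at least $\delta_i^2/100$. The same argument applies to $j$. Averaging the two bounds and summing over the design gives
$$
\frac1{200}\sum_{i,j}\rho_{ij}(\delta_i^2+\delta_j^2)=\frac1{200}\sum_i\nu_i\delta_i^2=\frac{N_n}{200\,n}.\qquad\blacksquare
$$

### C.2 Proof of Theorem 4

Let $r:=\lfloor d/2\rfloor$ and $Q:=\lfloor\min(n,N-2)/r\rfloor\ge2$. Use a reference item, an idle item, and items $(l,j)$ for $l\in[r]$ and $j\in[Q]$. Compare each $(l,j)$ with the reference with probability $1/(4n)$. Put the remaining probability on comparing the idle item with the reference.

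For $A>1$, give row $(l,j)$ of $M$ the entries $(A^j,A^{-j})$ in columns $2l-1$ and $2l$. All other entries are zero. Center the columns, which leaves score differences unchanged, and add an independent centered column if $d$ is odd.

Draw $\xi_1,\dots,\xi_r$ independently and uniformly from $[Q]$, and use coefficients $(A^{-\xi_l},A^{\xi_l})/2$ in block $l$. The score of $(l,j)$ relative to the reference is
$$
\cosh\{(j-\xi_l)\log A\}.
$$
As $A\to\infty$, item $(l,\xi_l)$ loses with probability $p_*:=\sigma(-1)$, and the other items of its block lose with probability tending to zero.

The Bayes excess risk is the conditional mutual information between $\xi$ and the test label, given the sample and test context. All variables are finite, so this quantity is continuous in their joint law. It suffices to bound it in the limit and then take $A$ large.

Reveal $\xi_l$ whenever item $(l,\xi_l)$ has been sampled; this can only lower the Bayes risk. Let $U$ be the number of unsampled items in block $l$. Given the sampled pairs, $\xi_l$ remains hidden with probability $U/Q$, and is then uniform over those items. With $\mathsf h$ denoting binary entropy, the block then contributes excess risk
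$$
\frac{U\,\mathsf h(p_*/U)-\mathsf h(p_*)}{4n}\ge\frac{p_*\log U}{4n}.
$$
The inequality holds because $-(U-p_*)\log(1-p_*/U)$ increases in $U\ge1$.

We have $\mathbb EU=Q\{1-1/(4n)\}^n\ge3Q/4$. By convexity of $x\log x$, with $0\log0=0$, the total Bayes excess risk is at least
$$
\frac{rp_*}{4n}\cdot\frac{\mathbb E(U\log U)}Q\ge\frac{3rp_*}{16n}\log\frac{3Q}4\ge c\,\frac dn\log\frac{e\min(n,N)}d.\qquad\blacksquare
$$

### C.3 Proof of Proposition 5

Arrange the items in a directed cycle, and let each item always beat its successor. Put
$$
u:=\frac1{3N-4},\qquad\gamma:=\frac14\sqrt{\frac Nn},\qquad B:=(N-2)\log2.
$$
Each of $N-2$ ordinary edges is sampled with probability $3u$. The two remaining edges have probabilities $u(1+\gamma)$ and $u(1-\gamma)$ under $P_+$. These two probabilities are exchanged under $P_-$.

Write $x_e$ for the winner's score minus the loser's on edge $e$. The attainable vectors are exactly those with $\sum_ex_e=0$, and the loss on $e$ is $\log(1+e^{-x_e})$. Bounding this loss below by $-x_e$ on the two special edges gives, for every $s$,
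$$
\frac{R_+(f_s)+R_-(f_s)}2\ge u\sum_{e\text{ ordinary}}\{3\log(1+e^{-x_e})+x_e\}\ge R_0,
$$
where $R_0:=u\{3(N-2)\log(3/2)+B\}$. The last step uses that each summand is minimized at $x_e=\log2$.

For an upper bound on either optimal risk, take $x_e=\log2$ on ordinary edges, $-B/4$ on the heavier special edge, and $-3B/4$ on the lighter one. Since $\log(1+e^a)\le a+e^{-a}$,
$$
R_\pm^*(\mathcal P_{\rm H})\le R_0-u\gamma B/2+2ue^{-B/4}.
$$
The hypothesis on $N$ gives $e^{-B/4}\le n^{-1/2}\le\gamma B/8$ and $uB\ge1/5$. Hence the two excess risks of any score vector, both nonnegative, sum to at least $u\gamma B/2\ge\gamma/10$.

Finally,
$$
\operatorname{KL}(P_+^n\|P_-^n)=2nu\gamma\log\frac{1+\gamma}{1-\gamma}\le5nu\gamma^2\le\frac12,
$$
so the sample laws have total variation distance at most $1/2$. The two expected excess risks therefore sum to at least $\gamma/20$, and one of them is at least $\gamma/40=\sqrt{N/n}/160$. $\blacksquare$
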